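\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\sbar}{\overline{\sigma}}
\newcommand{\mbar}{\overline{\mu}}
\newcommand{\lbar}{\overline{\lambda}}
\newcommand{\Vf}{V^{\mathrm{full}}}
\newcommand{\Vo}{V^{\mathrm{obs}}}
\newcommand{\Vd}{V^{\mathrm{det}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
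\newtheorem{cor}[theo]{Corollary}
\newtheorem{assump}[theo]{Assumption}

\begin{document}

\title{Portfolio Optimization under a Fast Mean-reverting Rough Environment Observed through Discrete Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a risky asset is driven by a fast mean-reverting rough factor, the optimal Merton strategy depends on the current value of that factor, which is not quoted. We study an investor who sees only prices, sampled with a step $\Delta\to0$ and possibly with Gaussian noise, and who resets a bounded proportion of wealth at the sampling dates. Her utility is of power type. The factor is a fractional Ornstein--Uhlenbeck process with Hurst index $H<\frac12$ and time scale $\eps$, imperfectly correlated with the price. The coefficients are smooth and bounded, and the volatility is bounded below and increasing in the factor, with a log-Lipschitz derivative.

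We determine the asymptotic value in three regimes. For $\Delta\gg\eps$, the gain over the best deterministic strategy is an explicit multiple of $(\eps/\Delta)^{2-2H}$ to leading order, and it is earned by a linear rule in past returns. For fixed $\Delta/\eps$, the value converges to a Merton value with an effective Sharpe ratio. In these two regimes the noise-to-signal ratio is fixed. For $\Delta\ll\eps$, the loss with respect to full information is an explicit multiple of $(\Delta/\eps)^{2H/(2H+1)}$ to leading order in the absence of noise, and we give the corresponding formula with noise. Thus $H$, which does not affect the order of the first correction under full information, sets the exponent at both ends of the range of sampling frequencies.
\end{abstract}

\section{Introduction}

The continuous-time theory of portfolio choice starts with Merton \cite{Me69}, whose investor knows the expected return and the volatility of the asset. Empirical work suggests that volatility is rough \cite{GJR18} and has a component that reverts quickly to its mean. Garnier and S{\o}lna \cite{GS18} combined these two features in the factor
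\[
\ud Y_t=-\frac a\eps\,Y_t\ud t+\eps^{-H}\ud W^{(H)}_t,\qquad H<\tfrac12,
\]
where $W^{(H)}$ is a fractional Brownian motion. Fouque and Hu \cite{FH} studied the Merton problem with power utility for an asset with expected return $\mu(Y_t)$ and volatility $\sigma(Y_t)$. They found that the first correction to the value has order $\sqrt\eps$ for every $H<\frac12$, and that the myopic proportion $\mu(Y_t)/(\gamma\sigma^2(Y_t))$ is optimal to that order.

They also pointed out an obstacle \cite[Section 3.4]{FH}. The myopic proportion requires $Y_t$, which must be extracted from high-frequency prices affected by microstructure noise. Their substitute is a constant proportion, the ``lazy'' strategy. Its squared Sharpe ratio is $\avg\mu^2/\avg{\sigma^2}$ instead of $\avg{\mu^2/\sigma^2}$, where $\avg\cdot$ is the stationary average. This Cauchy--Schwarz gap is of order one, so it outweighs every correction term. In this paper we ask how much of the gap can be recovered from prices sampled at a given frequency, and by which strategy.

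\medskip
\noindent{\bf Motivation and related literature.}
The same gap appears in the Markovian model of \cite{FSZ17} and in the long-memory model of \cite{FH18}. Those papers compare two extreme investors, one who sees the factor and one who uses no data. Fast factors under partial information are treated in \cite{FPS15}, where the hidden quantity is a Markovian drift and prices are observed continuously. A hidden volatility is revealed by continuous observation, so the sampling step is the essential parameter here. The value of intraday data for volatility timing was measured empirically in \cite{FKO03}. We know of no earlier computation of this value in a rough environment.

For frequent sampling we build on several known ideas. Nelson and Foster \cite{NF94} found asymptotically optimal ARCH filters for diffusive volatility. Kernel estimators are studied in \cite{FL20} for $H\ge\frac12$, and the optimal window size for $H<\frac12$ appears in \cite[Remark 2.4]{CHLRS24}. The constant $1/\sin\frac{\pi}{2H+1}$ is that of the linear filter of a fractional Brownian motion in white noise \cite[Proposition 3.3]{CK18}, in agreement with the formula of Yovits and Jackson \cite{YJ55}. The Fisher information under noise and the spectral block estimators go back to \cite{GJ01,Re11}. We measure utility losses under the myopic probability of \cite{GR12}; their reduction to tracking errors is familiar from the theory of small frictions, see \cite{CRT17}. For the intermediate regime, the role of conditional weak mixing in decisions under partial information was identified by van Handel \cite{vH14}.

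\medskip
\noindent{\bf Main results.}
We work with power utility under Assumption \ref{as}. Prices are sampled with step $\Delta\to0$ and Gaussian noise of variance $\eta^2$, and the investor keeps a bounded proportion of wealth constant between sampling dates. Let $\Vd\le\Vo\le\Vf$ be the optimal logarithmic certainty equivalents with no data, with these data, and with full information. Put
\[
r=\Delta/\eps,\qquad \nu=\eta^2/\Delta,\qquad r_*=r\sqrt{1+\nu}.
\]
Table \ref{tab} summarizes the results. The constants in its first and last rows are explicit.

\begin{table}[h]
\centering
\caption{Sampling regimes and leading-order results.}\label{tab}
\medskip
\begin{tabular}{|l|l|l|l|}\hline
Sampling & Regime & Result & Theorem\\ \hline\hline
Coarse & $r\to\infty$, $\nu$ fixed & $\Vo-\Vd$ at order $r^{2H-2}$ & \ref{th_coarse}\\
Comparable & $r$, $\nu$ fixed & $\Vo\to T\Lambda(r,\nu)/(2\gamma)$ & \ref{th_mid}\\
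Fine & $r_*\to0$, $\eps\le\eps_0$, any $\nu$ & $\Vf-\Vo$ at order $r_*^{2H/(2H+1)}$ & \ref{th_fine}\\ \hline
\end{tabular}
\end{table}

The coarse regime is the one for which the lazy strategy was designed. The factor reverts many times between two quotes and cannot be tracked. We show that the lazy strategy is then optimal at leading order, and we find the first term by which the quotes improve on all deterministic strategies. That term needs both roughness and leverage. Its sign is unexpected: with a constant positive expected return and negative leverage, the investor should \emph{increase} her exposure after losses.

In the fine regime, the full-information strategy contains a hedging demand that depends on the entire past of the factor. We show that prices determine this demand more accurately than they determine the current factor. The loss formula therefore holds even when $\eps$ is small but fixed. Between the two regimes, the effective squared Sharpe ratio $\Lambda$ connects the two sides of the Cauchy--Schwarz gap.

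\medskip
\noindent{\bf Organization of the paper.}
Section \ref{s2} describes the model and derives a formula for comparing strategies. Section \ref{s3} treats the three regimes and discusses their consequences. Section \ref{s4} concludes. The estimates on the factor and on its conditional law are proved in Appendix \ref{app}.

\section{Problem setup and preliminaries}\label{s2}

Let $W^Y,W^\perp$ be independent two-sided Brownian motions, and put $W=\rho W^Y+\rho'W^\perp$ with $\rho'=\sqrt{1-\rho^2}$. The interest rate is zero, and the asset follows
\[
\ud S_t=S_t\,[\mu(Y_t)\ud t+\sigma(Y_t)\ud W_t],\qquad t\in\RR,
\]
with $Y$ defined in Section \ref{s21}. The sampling dates are $t_k=k\Delta$, $k\in\mathbb Z$, and the fixed horizon $T$ is one of them. The investor observes the returns
\[
R_k=\log (S_{t_k}/S_{t_{k-1}})+\eta\,(\zeta_k-\zeta_{k-1}),\qquad \cO_t=\sigma(R_k:t_k\le t).
\]
Here $\eta\ge0$, and the $\zeta_k$ are independent standard normal variables, independent of the Brownian motions. The full information $\cF_t$ is generated by the Brownian increments up to time $t$ and by the $\zeta_k$ with $t_k\le t$.

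A proportion $\pi$ generates the wealth $\ud X^\pi=\pi X^\pi\ud S/S$, $X^\pi_0=1$. For $\gamma>0$, $\gamma\ne1$, maximizing the expected utility $\EE[(X_T^\pi)^{1-\gamma}]/(1-\gamma)$ is the same as maximizing
\[
V(\pi)=\frac1{1-\gamma}\log\EE\big[(X^\pi_T)^{1-\gamma}\big].
\]
We write $v=\sigma^2$, $\lambda=\mu/\sigma$ and $m=\mu/(\gamma v)$.

\begin{assump}\label{as}
We have $0<H<\frac12$ and $|\rho|<1$. The functions $\mu,\sigma$ are $C^2$, and bounded together with their first two derivatives. Moreover $\inf\sigma>0$, $\sigma'>0$ and $|\sigma''|\le C\sigma'$. The compact interval $\cA$ contains the closure of $m(\RR)$ in its interior.
\end{assump}

A positive constant plus a logistic function is an admissible $\sigma$. The last two conditions on $\sigma$ are used only in the fine regime.

Let $\Vf$ be the supremum of $V$ over bounded $(\cF_t)$-progressive strategies. Let $\Vo$ be the supremum over strategies with $\pi_t=p_k$ on $[t_k,t_{k+1})$, where $p_k$ is $\cA$-valued and $\cO_{t_k}$-measurable. Let $\Vd$ be the supremum over those with deterministic $p_k$. As for the lazy strategy of \cite{FH}, the proportion is maintained between dates, for instance by a fund. The investor's decisions use the quotes only.

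For random variables, $U=O(x)$ means $\|U\|_p\le C_px$ for every $p<\infty$, and $U=o(x)$ means $\|U\|_p/x\to0$ for every $p<\infty$. A family that is $O(1)$ and tends to zero in probability is $o(1)$. Throughout, $\eps\le\eps_0$, where $\eps_0\le1$ is a small constant that does not depend on $\Delta$ or $\eta$.

\subsection{The fast mean-reverting rough factor}\label{s21}

Fix $a>0$, and let $*$ denote convolution on $\RR_+$. As in \cite{GS18,FH}, put
\[
K_0(t)=\frac{t^{H-1/2}}{\Gamma(H+\frac12)},\qquad \cK=K_0-a\,K_0*e^{-a\cdot},\qquad \cK^\eps(t)=\eps^{-1/2}\cK(t/\eps).
\]
The factor and its forecast curve are
\[
Y_t=\int_{-\infty}^t\cK^\eps(t-u)\ud W^Y_u,\qquad F_t(s)=\EE[Y_s|\cF_t]=\int_{-\infty}^t\cK^\eps(s-u)\ud W^Y_u\quad(s\ge t).
\]
The Laplace transform of $\cK$ is $z^{1/2-H}/(z+a)$, and
\begin{equation}\label{kernel}
|\cK(t)|\le C\min(t^{H-1/2},t^{H-3/2}),\qquad \cK'+a\cK=K_0',\qquad \int_0^t\cK=(K_0*e^{-a\cdot})(t)\underset{t\to\infty}{\sim} \frac{K_0(t)}a .
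\end{equation}
In particular $\int_0^\infty\cK=0$, so the kernel changes sign. It follows from \eqref{kernel} that
\begin{equation}\label{basic}
\|\cK^\eps\|_{L^1}=C\sqrt\eps,\qquad Y_t-Y_s=O\big(|(t-s)/\eps|^H\big),\qquad F_t(t+s)=O\big((1+s/\eps)^{H-1}\big).
\end{equation}
The process $Y$ is stationary and Gaussian, and its correlations tend to zero. We write $\avg\varphi=\EE\varphi(Y_0)$, $\mbar=\avg\mu$, $\sbar^2=\avg v$ and $\lbar^2=\avg{\lambda^2}$. The lazy proportion $\bar p=\mbar/(\gamma\sbar^2)$ lies in the interior of $\cA$.

\subsection{Martingale distortion and a comparison formula}

We compare strategies with a benchmark $\pi^0$, which is either the full-information optimizer $\pi^*$ or a deterministic $\cA$-valued strategy. With $q=\gamma/(\gamma+(1-\gamma)\rho^2)$, define in these two cases
\begin{align*}
(q_0,b,c)&=\Big(q,\ \rho\tfrac{1-\gamma}\gamma\lambda(y),\ \tfrac{1-\gamma}{2q\gamma}\lambda^2(y)\Big),\\
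(q_0,b,c)&=\Big(1,\ \rho(1-\gamma)\pi^0_t\sigma(y),\ (1-\gamma)\big[\pi_t^0\mu(y)-\tfrac\gamma2(\pi^0_t)^2v(y)\big]\Big),
\end{align*}
respectively. Let $\widetilde\PP$ be the Girsanov measure under which $\widetilde W=W^Y-\int_0^\cdot b(u,Y_u)\ud u$ is a Brownian motion. Define $M$ and $\xi$ by
\[
M_t=\widetilde\EE\Big[e^{\int_0^Tc(u,Y_u)\ud u}\Big|\cF_t\Big],\qquad q_0\frac{\ud M_t}{M_t}=\xi_t\ud\widetilde W_t .
\]
Lemma \ref{l_sens} shows that $|\xi_t|\le C\sqrt\eps$.

\begin{prop}\label{mdt}
The optimal full-information strategy is $\pi^*_t=\Pi(Y_t,\xi_t)$, where $\xi$ corresponds to the first choice of $(q_0,b,c)$ and
\[
\Pi(y,x)=\frac{\mu(y)+\rho\sigma(y)x}{\gamma v(y)} .
\]
For both benchmarks,
$\EE[(X^{\pi^0}_T/X^{\pi^0}_t)^{1-\gamma}|\cF_t]=\big(M_te^{-\int_0^tc(u,Y_u)\ud u}\big)^{q_0}$.
\end{prop}

For $\pi^*$ this is the martingale distortion transformation of \cite{Te04}, in the form of \cite[Proposition 2.2]{FH19}. For a deterministic strategy it is Girsanov's theorem. We take $\eps_0$ so small that $\pi^*$ has values in $\cA$.

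Let $\QQ$ have density proportional to $(X_T^{\pi^0})^{1-\gamma}$, and let $Z$ be its density process. For a bounded strategy $\pi$, put
\[
\delta=\pi-\pi^0,\qquad N=(X^\pi/X^{\pi^0})^{1-\gamma},\qquad \beta=\mu(Y)-\gamma\pi^0v(Y)+\rho\sigma(Y)\xi .
\]
Note that $\beta=0$ when $\pi^0=\pi^*$.

\begin{lem}\label{l_comp}
We have
\[
V(\pi)-V(\pi^0)=\frac{\log(1+(1-\gamma)J(\pi))}{1-\gamma},\qquad
J(\pi)=\EQ\int_0^TN_t\Big(\delta_t\beta_t-\frac\gamma2\delta_t^2v(Y_t)\Big)\ud t .
\]
Uniformly over $\cA$-valued strategies and $s,t\in[0,T]$, the variables $Z_t^{\pm1},N_t^{\pm1}$ are $O(1)$, and $Z_t-Z_s$, $N_t-N_s$ are $O(|t-s|^{1/2})$. If $\EQ\int_0^TN_t\delta_t^2\ud t\to0$, then $N_t=1+o(1)$ uniformly in $t$.
\end{lem}

\begin{proof}
By Proposition \ref{mdt}, $Z_0$ is bounded above and away from zero, and $\ud Z/Z=(1-\gamma)\pi^0\sigma\ud W+\xi\ud W^Y$. Hence $W^\QQ=W-\int((1-\gamma)\pi^0\sigma+\rho\xi)\ud t$ is a $\QQ$-Brownian motion. It\^o's formula gives
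\begin{equation}\label{dN}
\frac{\ud N}{N}=(1-\gamma)\Big[\delta\sigma\ud W^\QQ+\Big(\delta\beta-\frac\gamma2\delta^2v\Big)\ud t\Big].
\end{equation}
Since $\EQ N_T=e^{(1-\gamma)(V(\pi)-V(\pi^0))}$, the identity follows. The other claims hold because both equations have bounded coefficients, and those of \eqref{dN} are bounded by $C|\delta|$.
\end{proof}

Thus maximizing $V$ amounts to maximizing $J$, and $V(\pi)-V(\pi^0)=J(\pi)+O(J(\pi)^2)$ for small $J(\pi)$. The symbols $O$ and $o$ have the same meaning under $\PP$ and $\QQ$.

\section{Merton problem with sampled prices}\label{s3}

\subsection{Coarse sampling: the first improvement on the lazy strategy}

Put $\psi=\mu-\gamma\bar p\,v$, so that $\avg\psi=0$. Let $D$ be the matrix indexed by $\{0,1,\dots\}$ with $2$ on the diagonal and $-1$ next to it. Define
\begin{equation}\label{gj}
g_j=\frac{(j+2)^{H+1/2}-2(j+1)^{H+1/2}+j^{H+1/2}}{a\,\Gamma(H+\frac32)},\qquad \omega=(\sbar^2+\nu D)^{-1}g .
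\end{equation}
The $g_j$ are negative and of order $j^{H-3/2}$. Expanding the inverse in powers of $2-D$ shows that $\omega$ is also negative and summable. Without noise, $\omega=g/\sbar^2$. The trading signal is
\[
\widehat G_k=\rho\avg\sigma\sum_{j\ge0}\omega_j\frac{R_{k-j}}{\sqrt\Delta}.
\]

\begin{theo}\label{th_coarse}
Under Assumption \ref{as}, fix $\nu\ge0$ and let $\Delta\to0$ and $r=\Delta/\eps\to\infty$, at any relative speed. Then
\begin{equation}\label{coarse}
\Vo-\Vd=\frac{T\rho^2\avg\sigma^2\avg{\psi'}^2\,(g\cdot\omega)}{2\gamma\sbar^2}\;r^{2H-2}+o(r^{2H-2}).
\end{equation}
Any optimal deterministic strategy $(p_k^0)$ satisfies $\max_k|p^0_k-\bar p|\to0$. The projection on $\cA$ of
\begin{equation}\label{rule}
p_k^0+\frac{\avg{\psi'}}{\gamma\sbar^2}\,r^{H-1}\,\widehat G_k
\end{equation}
attains $\Vo$ up to $o(r^{2H-2})$.
\end{theo}

The coefficient in \eqref{coarse} is positive exactly when $\rho\avg{\psi'}\ne0$. The gain may be much smaller than $\sqrt\eps$, or even $\eps$. We therefore compare the two problems directly, without expanding either value.

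\begin{proof}
An optimal deterministic strategy exists by compactness, and we take it as $\pi^0$. Write $\av$ for the time average over $[t_k,t_{k+1}]$, and put
\[
\psi_k=\mu-\gamma p^0_kv,\qquad \bar\beta_k=\EQ[\av\beta\,|\cF_{t_k}],\qquad G_k=r^{1-H}\av F_{t_k}.
\]

\emph{Step 1: the predictable part of the drift.} We claim that, uniformly in $k$,
\begin{equation}\label{step1}
\bar\beta_k=c_k+\avg{\psi_k'}r^{H-1}G_k+o(r^{H-1}),\qquad \EQ[\av v(Y)|\cF_{t_k}]=\sbar^2+o(1),
\end{equation}
where $c_k=\avg{\psi_k}+o(1)$ is deterministic. Let $f=F_{t_k}$. By \eqref{basic} and $H<\frac12$, uniformly in $s\ge0$,
\begin{equation}\label{fav}
\av|f(\cdot+s)|=O(r^{H-1}),\qquad \av f^2=O(1/r).
\end{equation}
Under $\QQ$ we have $\ud W^Y=\ud B+\alpha\ud u$ with $B$ a Brownian motion. On $[t_k,t_{k+1}]$,
\[
\alpha_u=b(u,F_u(u))+\xi_u(F_u),\qquad F_u(s)=f(s)+\int_{t_k}^u\cK^\eps(s-x)(\ud B_x+\alpha_x\ud x),
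\]
where $\xi_u(\cdot)$ is the functional of Lemma \ref{l_sens}. For given $(f,B)$, this is a fixed point equation for $\alpha\in L^1[t_k,t_{k+1}]$. By that lemma and \eqref{basic}, it is a contraction with constant $C\sqrt\eps$.

Let $\alpha^\circ,Y^\circ,\xi^\circ,\beta^\circ$ be the quantities obtained on replacing $f$ by $0$. Under $\QQ$ they are independent of $\cF_{t_k}$. The contraction property and \eqref{fav} give $\av|\alpha-\alpha^\circ|=O(r^{H-1})$, and then
\[
\av|Y-Y^\circ-f|+\av|\xi-\xi^\circ|=O(\sqrt\eps\,r^{H-1}).
\]
By Taylor's formula and $|\xi|\le C\sqrt\eps$,
\[
\av\big|\beta-\beta^\circ-\psi_k'(Y^\circ)f\big|=O(\sqrt\eps\,r^{H-1}+1/r)=o(r^{H-1}).
\]
Up to an error bounded by $C\sqrt\eps$, the variable $Y_u^\circ$ is centered Gaussian under $\QQ$, with variance $\EE Y_0^2-\EE f(u)^2$. Hence $\EQ\varphi(Y_u^\circ)=\avg\varphi+O(\sqrt\eps+\|f(u)\|_2)$ for Lipschitz $\varphi$. We apply this to $\psi_k'$, $\psi_k$ and $v$, and obtain \eqref{step1} with $c_k=\EQ\av\beta^\circ$.

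\emph{Step 2: the first-order condition.} By Lemma \ref{l_comp}, the derivative of $V$ with respect to $p_k$ at $\pi^0$ is $\Delta\,\EQ\bar\beta_k$. By \eqref{step1}, $\EQ\bar\beta_k=\gamma\sbar^2(\bar p-p_k^0)+o(1)$. As $\bar p$ is interior to $\cA$, the optimal $p^0_k$ cannot be an endpoint. So $\EQ\bar\beta_k=0$, and $p_k^0\to\bar p$ uniformly. This determines $c_k$ to the required accuracy:
\[
\bar\beta_k=\avg{\psi'}r^{H-1}(G_k-\EQ G_k)+o(r^{H-1})=O(r^{H-1}).
\]
Put $\hat\beta_k=\EQ[\bar\beta_k|\cO_{t_k}]$. For $k=\lfloor t/\Delta\rfloor$ with $t\in(0,T)$ fixed, Lemma \ref{l_coarse} gives
\begin{equation}\label{hatbeta}
\hat\beta_k=\avg{\psi'}r^{H-1}\widehat G_k+o(r^{H-1}),\qquad \EQ\widehat G_k^2\to\rho^2\avg\sigma^2\,g\cdot\omega .
\end{equation}

\emph{Step 3: optimization.} Let $\pi$ be based on the quotes, with $\delta=\delta_k$ on $[t_k,t_{k+1})$. On that interval, \eqref{dN} gives $\EQ[\,|N_t/N_{t_k}-1|\,|\cF_{t_k}]\le C|\delta_k|\sqrt\Delta$. Therefore
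\begin{equation}\label{Jsum}
J(\pi)=\Delta\sum_k\EQ\Big[N_{t_k}\Big(\delta_k\bar\beta_k-\frac\gamma2\delta_k^2\tilde v_k\Big)\Big],
\end{equation}
where $\tilde v_k=\sbar^2+o(1)$ is bounded below by a positive constant.

For the upper bound we may assume $J(\pi)\ge0$. The Cauchy--Schwarz inequality then gives $\Delta\sum_k\EQ[N_{t_k}\delta_k^2]=O(r^{2H-2})$, so $N=1+o(1)$. Since $\EQ[\delta_k(\bar\beta_k-\hat\beta_k)]=0$, we may replace $N_{t_k}\bar\beta_k$ in \eqref{Jsum} by
\[
x_k=\hat\beta_k+(N_{t_k}-1)\bar\beta_k=\hat\beta_k+o(r^{H-1}).
\]
Maximizing pointwise in $\delta_k$, we obtain
\[
J(\pi)\le\Delta\sum_k\EQ\frac{x_k^2}{2\gamma N_{t_k}\tilde v_k}=\frac{\Delta}{2\gamma\sbar^2}\sum_k\EQ\hat\beta_k^2+o(r^{2H-2}).
\]
By \eqref{hatbeta} and dominated convergence in $t$, this is the right side of \eqref{coarse}.

For the strategy \eqref{rule}, the projection changes $\delta_k$ by $o(r^{H-1})$, and $N=1+o(1)$. Inserting it in \eqref{Jsum} and using \eqref{hatbeta} gives the same expression.
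\end{proof}

\subsection{Comparable time scales: the effective Sharpe ratio}\label{s32}

Fix $r>0$ and $\nu\ge0$. The \emph{reference model} has $\eps=1$ and driftless returns
\[
R_k^\circ=\int_{(k-1)r}^{kr}\sigma(Y_t)\ud W_t+\sqrt{r\nu}\,(\zeta_k-\zeta_{k-1}).
\]
Let $\mu_k,v_k$ be the averages of $\mu(Y),v(Y)$ over $[kr,(k+1)r]$, and let $\hat\mu_k,\hat v_k$ be their conditional expectations given $(R^\circ_j)_{j\le k}$. Define
\[
\Lambda(r,\nu)=\EE\big[\hat\mu_0^2/\hat v_0\big].
\]
By Jensen's inequality, $\mbar^2/\sbar^2\le\Lambda\le\lbar^2$.

\begin{theo}\label{th_mid}
Under Assumption \ref{as}, let $\eps\to0$ with $r$ and $\nu$ fixed. Then
\[
\Vd\to\frac{T}{2\gamma}\frac{\mbar^2}{\sbar^2},\qquad \Vo\to\frac{T}{2\gamma}\Lambda(r,\nu),\qquad \Vf\to\frac T{2\gamma}\lbar^2 .
\]
\end{theo}

\begin{proof}
The last limit is the leading term in \cite{FH}. It follows from Proposition \ref{mdt} and the ergodic theorem.

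For a strategy $(p_k)$, let $\PP^\pi$ have as density the stochastic exponential of $(1-\gamma)\int\pi\sigma\ud W$. After rescaling time by $\eps$, and with $n=T/\Delta$,
\[
e^{(1-\gamma)V(\pi)}=\EE^{\pi}e^{(1-\gamma)A(\pi)},\qquad A(\pi)=\frac Tn\sum_{k=0}^{n-1}\Big(p_k\mu_k-\frac\gamma2p_k^2v_k\Big).
\]
The variable $A(\pi)$ is bounded. A bounded Girsanov shift of $W^\perp$ on $[0,T]$ removes the drift of $\log S$. Under the resulting measure $\PP^\circ$, the noise up to time $0$, the factor and the returns $R_k/\sqrt\eps$, $1\le k\le n$, are distributed as in the reference model. The densities $\ud\PP^\pi/\ud\PP^\circ$ are bounded in $L^2(\PP^\circ)$. It is therefore enough to estimate $A(\pi)$ in $\PP^\circ$-probability.

The returns up to time $0$ are $\cF_0$-measurable, so Lemma \ref{l_erg} applies with the weights $p_k$ and $p_k^2$. Uniformly in the strategy,
\[
A(\pi)=\frac Tn\sum_k\Big(p_k\hat\mu_k-\frac\gamma2p_k^2\hat v_k\Big)+o(1)\le\frac T{2\gamma n}\sum_k\frac{\hat\mu_k^2}{\hat v_k}+o(1)=\frac{T\Lambda}{2\gamma}+o(1).
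\]

For the converse, define $\hat\mu_k^L,\hat v_k^L$ by conditioning on the last $L$ returns only. For $k\ge L$ use $p_k=\hat\mu^L_k/(\gamma\hat v_k^L)\in\cA$, evaluated at the rescaled observed returns, and for $k<L$ use $\bar p$. By the ergodic theorem, $A(\pi)\to T\,\EE[(\hat\mu_0^L)^2/\hat v_0^L]/(2\gamma)$. This tends to $T\Lambda/(2\gamma)$ as $L\to\infty$, by martingale convergence.

For deterministic $p_k$, the decay of correlations lets us replace $\mu_k,v_k$ by $\mbar,\sbar^2$ in $A(\pi)$, uniformly in the strategy. This gives the first limit.
\end{proof}

\subsection{Fine sampling: the loss due to not observing the factor}

Define
\begin{equation}\label{defP}
I(y)=\frac{v'(y)^2}{2r}\,\frac{v(y)+2\nu}{[v(y)(v(y)+4\nu)]^{3/2}},\qquad
\cP(y)=\frac{(1-\rho^2)^{\frac1{2H+1}}}{\sin\frac\pi{2H+1}}\;I(y)^{-\frac{2H}{2H+1}} .
\end{equation}
The number $I(y)$ is the rate, per time $\eps$, at which the quotes supply Fisher information on a constant factor value $y$. We also put
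\[
\tau=r_*^{1/(2H+1)},\qquad\theta=\tau^H .
\]
Uniformly in $\nu$, the quantity $r_*I$ is comparable to $(v')^2$. Since $1/v'(y)\le Ce^{C|y|}$, we have $\cP(Y_t)=O(\theta^2)$.

\begin{theo}\label{th_fine}
Under Assumption \ref{as}, let $r_*\to0$, with $\eps\in(0,\eps_0]$ and $\nu\ge0$ varying arbitrarily. Let $\QQ$ and $\xi$ correspond to $\pi^*$. Then
\begin{equation}\label{fine}
\Vf-\Vo=\frac\gamma2\,\EQ\int_0^Tv(Y_t)\,\Pi_y(Y_t,\xi_t)^2\,\cP(Y_t)\ud t+o\Big(r_*^{\frac{2H}{2H+1}}\Big).
\end{equation}
If also $\eps\to0$, the main term may be replaced by $\frac{\gamma T}2\avg{v\,(m')^2\,\cP}$. This has exact order $r_*^{2H/(2H+1)}$ unless $m$ is constant.
\end{theo}

\begin{proof}
By passing to subsequences, we may assume that $\nu$ converges in $[0,\infty]$. Take $\pi^0=\pi^*$. By Lemma \ref{l_comp} we must minimize
\[
-J(\pi)=\frac\gamma2\int_0^T\EE\big[Z_tN_tv(Y_t)\delta_t^2\big]\ud t .
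\]
Put $\Gamma_t=Z_tv(Y_t)\Pi_y(Y_t,\xi_t)^2$. Fix $t\in(0,T)$ and $\iota>0$, and let $L,K$ be given by Lemma \ref{l_filter}(ii). Let $t_k$ be the last date not after $t$, and put $s=t_k-\eps L\tau$ and $e=\Pi_y(Y_s,\xi_s)$.

By \eqref{basic} and Lemma \ref{l_sens}, the increments of $Y$ and $\xi$ over $[s,t]$ are $O(\theta)$. Those over $[t_k,t]$ are $O(r^H)=o(\theta)$. Lemma \ref{l_hedge} provides a bounded $\cO_{t_k}$-measurable $\hat\xi_k=\xi_{t_k}+o(\theta)$. Hence
\begin{equation}\label{lin}
\pi^*_t=\Pi(Y_s,\hat\xi_k)+e\,(Y_{t_k}-Y_s)+o(\theta),\qquad \Gamma_t=\Gamma_s+o(1).
\end{equation}

\emph{Upper bound on the loss.} Let $\widehat Y_k=\EE[Y_{t_k}|\cO_{t_k}]$, and let $p_k$ be the projection of $\Pi(\widehat Y_k,\hat\xi_k)$ on $\cA$. Then
\[
|\delta_t|\le|e|\,|Y_{t_k}-\widehat Y_k|+o(\theta).
\]
Also $\delta_t=O(\theta)$ uniformly in $t$, so $N=1+o(1)$. Let $w\in[0,1]$ be $\cF_s$-measurable. Subtracting part (ii) of Lemma \ref{l_filter}, with weight $1-w$, from part (i) gives
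\[
\EE[w(Y_{t_k}-\widehat Y_k)^2]\le\EE[w\cP(Y_t)]+\iota\theta^2+o(\theta^2).
\]
Take $w=\min(\Gamma_s/n,1)$ for a fixed $n\ge1$. The truncation costs at most $C\theta^2/n$, so
\[
\EE[Z_tN_tv(Y_t)\delta_t^2]\le\EE[\Gamma_t\cP(Y_t)]+(n\iota+C/n)\theta^2+o(\theta^2).
\]
Let $\iota\to0$ and then $n\to\infty$, and integrate in $t$ by dominated convergence.

\emph{Lower bound on the loss.} By the upper bound, we need only consider strategies with $J(\pi)=O(\theta^2)$. For these, $N=1+o(1)$. On $\{e\neq0\}$, formula \eqref{lin} reads $\delta_t=e\,(u-Y_{t_k})+o(\theta)$, where $u$ is $\cF_s\vee\cO_{t_k}$-measurable. Consequently
\[
\delta_t^2\ge\min(\delta_t^2,Ke^2\theta^2)\ge e^2\min\big((Y_{t_k}-u)^2,K\theta^2\big)-o(\theta^2),
\]
and this also holds where $e=0$. The last minimum is at most $K\theta^2$. After multiplying by $Z_tN_tv(Y_t)$ and taking expectations, we may therefore replace that factor by $Z_sv(Y_s)$. Lemma \ref{l_filter}(ii), with the same $w$, gives
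\[
\EE[Z_tN_tv(Y_t)\delta_t^2]\ge\EE[\Gamma_t\cP(Y_t)]-(n\iota+C/n)\theta^2-o(\theta^2).
\]
Fatou's lemma completes the proof of \eqref{fine}.

If $\eps\to0$, then $\xi_t=o(1)$ and $Z_t-Z_{t-\sqrt\eps}=o(1)$. Moreover, $Y_t$ differs by $o(1)$ from $Y_t-F_{t-\sqrt\eps}(t)$, which is independent of $\cF_{t-\sqrt\eps}$. The functions $\theta^{-2}\cP$ are locally equicontinuous with a common exponential bound. Hence $\EE[\Gamma_t\cP(Y_t)]=\avg{v(m')^2\cP}+o(\theta^2)$.
\end{proof}

\subsection{Consequences for implementation}

\begin{cor}
Under Assumption \ref{as}, for fixed $\nu\ge0$,
\begin{align*}
\Lambda(r,\nu)&=\lbar^2-\gamma^2\avg{v(m')^2\cP}+o\big(r^{2H/(2H+1)}\big),&&r\to0,\\
\Lambda(r,\nu)&=\frac{\mbar^2}{\sbar^2}+\frac{\rho^2\avg\sigma^2\avg{\psi'}^2(g\cdot\omega)}{\sbar^2}\,r^{2H-2}+o(r^{2H-2}),&&r\to\infty .
\end{align*}
\end{cor}

\begin{proof}
For each $r$, choose $\Delta$ and $\eps=\Delta/r$ so small that they, and the errors in Theorem \ref{th_mid}, are below $\min(r,r^{-2})$. Then apply Theorem \ref{th_fine} or Theorem \ref{th_coarse}.
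\end{proof}

Theorem \ref{th_fine} also says how much data is needed to reach the accuracy of \cite{FH}. Suppose that $m$ is not constant and that $\eps,r_*\to0$. Then $\Vf-\Vo=o(\sqrt\eps)$ if and only if $r_*=o(\eps^{(2H+1)/(4H)})$. This means
\[
\Delta=o\big(\eps^{\frac{6H+1}{4H}}\big)\quad\text{if }\eta=0,\qquad\qquad \Delta=o\big(\eps^{\frac{6H+1}{2H}}\big)\quad\text{if $\eta>0$ is fixed}.
\]
For the value $H=0.1$ used in the simulations of \cite{FH}, the two conditions are $\Delta=o(\eps^4)$ and $\Delta=o(\eps^8)$. For that $H$, halving the leading loss takes $64$ times as many quotes without noise, and $4096$ times as many when noise dominates.

At the other end, take $\mu$ constant and positive, and $\rho<0$. Then $\avg{\psi'}$, $\rho$ and all the $\omega_j$ are negative, so every past return has a negative coefficient in \eqref{rule}. A fall in the price raises volatility for a time of order $\eps$, but this effect is almost always over before the next quote. What remains is the negative tail of $\cK$, which predicts volatility below its mean. The slow investor therefore raises her exposure after losses.

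\subsection{Comparison with the Markovian case}

At $H=\frac12$, formula \eqref{defP} becomes $\cP=((1-\rho^2)/I)^{1/2}$. Without noise, this is the form of the error variance found in \cite{NF94}. Roughness lowers the exponent from $\frac12$ to $2H/(2H+1)$.

The coarse term has no Markovian counterpart at the same order. The coefficients \eqref{gj} are second differences of $j^{H+1/2}$, and they vanish at $H=\frac12$. In that case the forecast curve decays exponentially, and its average over one period has order $1/r$. For $H<\frac12$ the average has the larger order $r^{H-1}$.

\section{Conclusion}\label{s4}

For power utility and under Assumption \ref{as}, we have determined what discretely sampled prices are worth in a fast mean-reverting rough environment. The answer is an effective Sharpe ratio that tends to the lazy one for coarse sampling and to the full-information one for fine sampling. We obtained the leading correction at both ends, together with strategies that attain it. Both exponents depend on $H$.

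The model parameters were assumed known. We have not treated unbounded coefficients, general utilities, or a step $\Delta$ that stays fixed. When $\rho\avg{\psi'}=0$, Theorem \ref{th_coarse} shows that the gain is $o(r^{2H-2})$ but does not give its exact order.

\appendix
\section{Technical Lemmas}\label{app}

Let $D_n$ be the $n\times n$ matrix with $2$ on the diagonal and $-1$ next to it. It is the covariance of $n$ consecutive differences $\zeta_k-\zeta_{k-1}$. Their covariance $D_n'$ given the oldest $\zeta$ is obtained by changing the corresponding corner entry to $1$.

\subsection{Dependence on the forecast curve}

\begin{lem}\label{l_sens}
For both benchmarks, $\xi_t=\xi_t(F_t)$ for deterministic functionals on $L^2[t,T]$ satisfying
\[
|\xi_t(f)|\le C\sqrt\eps,\qquad|\xi_t(f)-\xi_t(f')|\le\int_0^{T-t}w^\eps(s)\,|f-f'|(t+s)\ud s,
\]
where $\|w^\eps\|_{L^1[0,T]}\le C\sqrt\eps$ and $\|w^\eps\|_{L^2[0,T]}\le C$. For $\pi^0=\pi^*$ and $|t-s|\le\eps$, we also have $\xi_t-\xi_s=O(|(t-s)/\eps|^H)$.
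\end{lem}

\begin{proof}
On $[t,T]$, let $Y^f$ and $\dot Y^f$ solve
\begin{align*}
Y_s^f&=f(s)+\int_t^s\cK^\eps(s-u)\big(\ud\widetilde W_u+b(u,Y^f_u)\ud u\big),\\
\dot Y^f_s&=\cK^\eps(s-t)+\int_t^s\cK^\eps(s-u)\,b_y(u,Y_u^f)\,\dot Y_u^f\ud u .
\end{align*}
For $f=F_t$, these are $Y_s$ and its Malliavin derivative at time $t$ with respect to $\widetilde W$. The Clark--Ocone formula gives $\xi_t=\xi_t(F_t)$ with
\begin{equation}\label{CO}
\xi_t(f)=q_0\,\frac{\widetilde\EE\big[E^f\int_t^Tc_y(s,Y_s^f)\dot Y^f_s\ud s\big]}{\widetilde\EE E^f},\qquad E^f=e^{\int_t^Tc(s,Y^f_s)\ud s}.
\end{equation}
The variable $E^f$ is bounded above and away from zero.

Move the time origin to $t$. The measure $\varrho=\sum_{n\ge0}(\|b_y\|_\infty|\cK^\eps|)^{*n}$ has mass at most $2$ for $\eps\le\eps_0$. Put $\bar k=\varrho*|\cK^\eps|$ and $\bar h=\varrho*|f-f'|$. Iterating the equations gives the pathwise bounds
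\[
|\dot Y^f|\le\bar k,\qquad|Y^f-Y^{f'}|\le\bar h,\qquad\|\dot Y^f-\dot Y^{f'}\|_{L^1}\le C\int\bar h\bar k .
\]
Here $\|\bar k\|_{L^1}\le C\sqrt\eps$ and $\|\bar k\|_{L^2}\le C$. Hence $|\xi_t(f)|\le C\sqrt\eps$, and
\[
|\xi_t(f)-\xi_t(f')|\le C\int\bar h\bar k+C\sqrt\eps\int\bar h .
\]
This is the second claim, with $w^\eps(s)=C\int\bar k(s+u)\varrho(\mathrm du)+C\sqrt\eps$.

For $\pi^*$, the functions $b,c$ do not depend on time, so \eqref{CO} depends only on $f(t+\cdot)$ and $T-t$. Changing $T-t$ by $x$ changes it by at most $C\sqrt x$, because $\|\bar k\|_{L^2}\le C$. For $s<t$, we have
\[
F_t(t+x)-F_s(s+x)=\int_s^t\cK^\eps(t+x-u)\ud W^Y_u+\EE[Y_{t+x}-Y_{s+x}|\cF_s]=O\big(((t-s)/\eps)^H\big),
\]
uniformly in $x\ge0$. The last claim follows.
\end{proof}

\subsection{Coarse and comparable sampling}

\begin{lem}\label{l_coarse}
In the setting of Theorem \ref{th_coarse}, fix $t\in(0,T)$ and let $k=\lfloor t/\Delta\rfloor$. Then
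\[
\EQ[G_k|\cO_{t_k}]=\widehat G_k+o(1),\qquad\EQ\widehat G_k\to0,\qquad\EQ\widehat G_k^2\to\rho^2\avg\sigma^2\,g\cdot\omega .
\]
\end{lem}

\begin{proof}
By Fubini's theorem,
\[
G_k=\Delta^{-1/2}\int_{-\infty}^{t_k}g^r\Big(\frac{t_k-u}\Delta\Big)\ud W_u^Y,\qquad g^r(x)=r^{1/2-H}\int_{rx}^{r(x+1)}\cK .
\]
By \eqref{kernel}, $|g^r(x)|\le C\min(x^{H-1/2},x^{H-3/2})$ and $g^r(x)\to g^\infty(x):=(K_0(x+1)-K_0(x))/a$. So the convergence holds in $L^2(\RR_+)$. Note that $g_j=\int_j^{j+1}g^\infty$.

Fix $n$ and put $s=t_{k-n}$. Define, for $0\le j<n$,
\[
G=\Delta^{-1/2}\int_s^{t_k}g^\infty\Big(\frac{t_k-u}\Delta\Big)\ud W^Y_u,\qquad U_j=\Delta^{-1/2}\int_{t_{k-j-1}}^{t_{k-j}}\sigma(Y_u)\ud W_u^Y .
\]
The brackets of these integrals are bounded, and that of $G$ is constant. By the ergodic theorem, the bracket of $U_i$ and $U_j$ tends to $\sbar^21_{i=j}$, and that of $G$ and $U_j$ tends to $\avg\sigma g_j$. Using complex exponential martingales, we see that the characteristic function of $(G,U)$ given $\cF_s$ converges in probability to that of a centered Gaussian vector with these covariances.

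Let $R'$ be the vector $(R_{k-j}/\sqrt\Delta)_{j<n}$, with the $\cF_s$-measurable term $-\sqrt\nu\,\zeta_{k-n}$ removed from its last entry. Given $\cF_s$ and $W^Y$, it is Gaussian with mean $\rho U+O(\sqrt\Delta)$. Its conditional covariance tends to $\rho'^2\sbar^2+\nu D_n'$, which is invertible. Let $\phi$ be the centered normal density with this covariance. Up to a vanishing error in total variation, jointly with $\cF_s$ and $W^Y$, we may replace $R'$ by $\rho U$ plus an independent vector of density $\phi$.

In the Gaussian limit, the regression of $G$ on this vector is
\[
\ell(x)=\rho\avg\sigma\,\omega^n\cdot x,\qquad\omega^n=(\sbar^2+\nu D'_n)^{-1}(g_j)_{j<n}.
\]
Therefore
\[
\int_{\RR^n}\EE\Big|\EE\big[(G-\ell(x))\,\phi(x-\rho U)\big|\cF_s\big]\Big|\ud x\to0 .
\]
Indeed, the integrand tends to zero for each $x$ and is locally bounded, and the moment bounds on $(G,U)$ control the tails. Since $\cF_s\vee\cO_{t_k}=\cF_s\vee\sigma(R')$ and all the variables are $O(1)$, we conclude that
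\[
\EE[G|\cF_s\vee\cO_{t_k}]=\ell(R')+o(1).
\]
Also, the law of $R'$ given $\cF_s$ tends to $\mathcal N(0,\sbar^2+\nu D_n')$. Both facts remain true under $\QQ$, by Bayes' formula and $Z_{t_k}/Z_s=1+o(1)$.

Finally, the Neumann series in $2-D_n'$ shows that $\omega^n\to\omega$ in $\ell^1$. Hence the upper limits of $\|G_k-G\|_p$ and $\|\widehat G_k-\ell(R')\|_p$ tend to zero as $n\to\infty$. Conditioning on $\cO_{t_k}$ and letting $n\to\infty$ proves the lemma.
\end{proof}

The next lemma says that the investor cannot correlate her decisions with her own prediction errors. The reduction to conditional weak mixing follows \cite{vH14}. Deducing mixing from the equivalence of a joint law of past and future with a product law is an idea found in \cite{Be79}.

\begin{lem}\label{l_erg}
In the reference model of Section \ref{s32}, let $\varphi_k$ be $\mu_k$ or $v_k$. Then
\[
\sup\ \EE\Big|\frac1n\sum_{k=0}^{n-1}p_k(\varphi_k-\hat\varphi_k)\Big|\to0,
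\]
where the supremum is over $|p_k|\le1$ with $p_k$ measurable for $\cF_0\vee\sigma(R_1^\circ,\dots,R^\circ_k)$.
\end{lem}

\begin{proof}
Let $B_k$ be the path of increments of $W^Y$ over $[(k-1)r,kr]$. Let $U^-$ be all the noise up to time $0$, and let $U^+=(B_k,R_k^\circ)_{k\ge1}$. Write $\cO^\circ_k=\sigma(R_j^\circ:j\le k)$.

\emph{Step 1: the law of $(U^-,U^+)$ is equivalent to the product of its marginals.} Given $U^-$ and $W^Y$, the integrals $\int_{(k-1)r}^{kr}\sigma(Y)\ud W$, $k\ge1$, are independent Gaussian variables. Their means are $\rho\int\sigma(Y)\ud W^Y$, and their variances $\rho'^2\int v(Y)\ud t$ are bounded below. Replace $Y_t$ by $Y_t-F_0(t)$ in these parameters. The sum over $k$ of the squared changes has expectation at most $C\int_0^\infty\EE F_0(t)^2\ud t$, which is finite because $H<\frac12$. By Kakutani's theorem, the two conditional laws are almost surely equivalent. The term in $\zeta_0$ shifts a single mean, and adding the remaining independent noise preserves equivalence. The modified law of $U^+$ does not depend on $U^-$, which proves the claim.

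\emph{Step 2: conditional weak mixing.} Let $B'$ be a conditionally independent copy of $B$ given $\cO_\infty^\circ$. The sequence $(R^\circ_k,B_k,B'_k)$ is stationary. By Step 1, given $\cO^\circ_\infty$, the joint law of $(B_k,B_k')_{k\le0}$ and $(B_k,B_k')_{k\ge1}$ is equivalent to a product law.

A shift-invariant event coincides almost surely with an event determined by the coordinates $k\le0$, and also with one determined by the coordinates $k\ge1$. Under a product law such an event is trivial. So its conditional probability given $\cO_\infty^\circ$ is $0$ or $1$. The sequence $R^\circ$ is a factor of an i.i.d.\ sequence, hence ergodic. It follows that $(R^\circ,B,B')$ is ergodic.

Put $\tilde\varphi_k=\varphi_k-\EE[\varphi_k|\cO^\circ_\infty]$, and let $\tilde\varphi_k'$ be its copy built from $B'$. With $c_{kl}=\EE[\tilde\varphi_k\tilde\varphi_l|\cO_\infty^\circ]$, the ergodic theorem gives
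\[
\frac1{n^2}\sum_{k,l<n}\EE c_{kl}^2=\EE\Big(\frac1n\sum_{k<n}\tilde\varphi_k\tilde\varphi'_k\Big)^2\to(\EE\tilde\varphi_0\tilde\varphi_0')^2=0 .
\]
So $\EE(n^{-1}\sum p_k\tilde\varphi_k)^2\le n^{-2}\sum\EE|c_{kl}|\to0$, uniformly over $\cO^\circ_\infty$-measurable $|p_k|\le1$.

\emph{Step 3: weights adapted to $(\cO_k^\circ)$.} Up to an error that is small in $L^1$ for large $L$, the difference $\EE[\varphi_k|\cO_\infty^\circ]-\hat\varphi_k$ equals
\[
\sum_{i=1}^L\big(\EE[\varphi_k|\cO^\circ_{k+i}]-\EE[\varphi_k|\cO^\circ_{k+i-1}]\big).
\]
For each $i$, these terms multiplied by $p_k$ are bounded martingale differences in $k$. Together with Step 2, this proves the lemma for such weights.

\emph{Step 4: dependence on $\cF_0$.} Approximate $\varphi_k-\hat\varphi_k$ within $\iota$ in $L^1$ by its conditional expectation $h_k$ given $(B_j,R_j^\circ)_{|j-k|\le L}$. For $k>L$, the variable $h_k$ is a function of $U^+$. Under the product of the marginals we may freeze $U^-$, and Step 3 bounds the mean of $|n^{-1}\sum_{L<k<n}p_kh_k|$ by $\iota+o(1)$. These averages are uniformly bounded, and the true law has a fixed density with respect to the product law. Their true mean is therefore uniformly small when $\iota$ is small and $n$ is large.
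\end{proof}

\subsection{Fine sampling}

We first solve the limiting linear problem by spectral factorization. Its value is known \cite{YJ55,CK18}; we also need the approximation statement. For $h\in L^2(\RR_+)$, put $k_h=K_0-h*K_0$.

\begin{lem}\label{l_WH}
For $j>0$,
\[
\min_{h\in L^2(\RR_+)}\Big\{\rho'^2\|k_h\|_{L^2}^2+\frac{\|h\|_{L^2}^2}j\Big\}=\frac{(1-\rho^2)^{\frac1{2H+1}}\,j^{-\frac{2H}{2H+1}}}{\sin\frac\pi{2H+1}} .
\]
The minimum is approached by compactly supported step functions on regular grids with $\int h=1$.
\end{lem}

\begin{proof}
The change $h\mapsto x^{-1}h(\cdot/x)$ multiplies the two squared norms by $x^{2H}$ and $x^{-1}$. So we may take $\rho'=j=1$. Let $\alpha=H+\frac12$ and $S(u)=|u|^{-2\alpha}$, and let hats denote Laplace transforms. Then $\hat k_h=z^{-\alpha}(1-\hat h)$, and a finite cost equals $\frac1{2\pi}\int(S|1-\hat h|^2+|\hat h|^2)$ on the imaginary axis. For $\operatorname{Re}z>0$, define
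\[
\log\Phi(z)=\frac1{2\pi}\int_\RR\frac{\log(1+S(u))}{z-iu}\ud u,\qquad P=\frac1{2\pi}\int_\RR\log(1+S)=\frac1{\sin\frac\pi{2\alpha}} .
\]
The function $\log\Phi$ belongs to the Hardy space $\mathbb H^2$, and its real part is the Poisson integral of $\frac12\log(1+S)\ge0$. Hence $|\Phi|^2=1+S$ on the axis, $|\Phi(z)|$ is comparable to $|1+1/z|^\alpha$, and $x(\Phi(x)-1)\to P$ as $x\to+\infty$. The function $\hat h_*=1-1/\Phi$ is bounded by $\min(2,|\log\Phi|)$, so it lies in $\mathbb H^2$. So does $z^{-\alpha}/\Phi$, since $\alpha>\frac12$. Thus $h_*$ has finite cost.

For any $h$ of finite cost, put $\Psi=(\Phi-1)(1-\hat h)$. Then $|\Psi|\le C(|\hat h_*|+|\hat h|+|\hat k_h|)$, so $\Psi\in\mathbb H^2$. On the axis,
\[
S|1-\hat h|^2+|\hat h|^2=|\Psi-\hat h|^2+2\operatorname{Re}\Psi .
\]
In particular $\operatorname{Re}\Psi$ is integrable, and the Poisson formula gives $\frac1\pi\int\operatorname{Re}\Psi=\lim_{x\to\infty}x\Psi(x)=P$. The cost is therefore at least $P$. Equality holds for $h_*$, for which $\Psi=\hat h_*$.

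To approximate $h_*$, let $h_n=h_*1_{[0,n]}$ and $u_L=L^{-1}1_{[0,L]}$, and define $h$ by $1-\hat h=(1-\hat h_n)(1-\hat u_L)$. It has compact support and integral one. Since $S|1-\hat u_L|^2$ is bounded, its cost converges as $n\to\infty$. The limit tends to $P$ as $L\to\infty$, by dominated convergence and $\|u_L\|_{L^2}\to0$. Averaging $h$ over a fine grid preserves the integral and a uniform bound $|1-\hat h(iu)|\le C\min(1,|u|)$. So the cost converges again.
\end{proof}

From now on we measure time in units of $\eps$ and divide returns by $\sqrt\eps$. Then $Y$ has kernel $\cK$, the sampling dates are $kr$, and
\[
R_k=\int_{(k-1)r}^{kr}\Big[\sigma(Y)\ud W+\sqrt\eps\,\big(\mu-\tfrac v2\big)(Y)\ud t\Big]+\sqrt{r\nu}\,(\zeta_k-\zeta_{k-1}).
\]
We let $r_*\to0$ with $\nu$ converging in $[0,\infty]$. The limits $j(y)=\lim r_*I(y)>0$ and $\mathfrak p(y)=\lim\theta^{-2}\cP(y)$ exist locally uniformly, and $\mathfrak p(y)$ is the minimum in Lemma \ref{l_WH} for $j=j(y)$. Recall that $\theta^2\tau=r_*$.

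For a fixed $\kappa>0$, a \emph{block} consists of $n=\lfloor\kappa\tau/r\rfloor$ consecutive sampling intervals. Its length is $\tau_0=nr\sim\kappa\tau$. The eigenvalues of $D_{n-1}$ are $d_i=4\sin^2\frac{i\pi}{2n}$, $1\le i<n$. Comparing monotone sums with integrals gives
\begin{equation}\label{trace}
\tr(v(y)+\nu D_{n-1})^{-2}=\frac{2\tau_0I(y)}{v'(y)^2}+O(1)\asymp\theta^{-2},\qquad\tr(1+\nu D_{n-1})^{-1}\le\frac n{\sqrt{1+4\nu}} .
\end{equation}
Fix $y_0\in\RR$, and let $A$ be the multiple of $(v(y_0)+\nu D_{n-1})^{-2}$ with trace one. For a block $B$, let $x$ be the vector of its last $n-1$ returns divided by $\sqrt r$. Let $\widehat Y_B$ be the point of $[-1/\theta,1/\theta]$ at which $v$ is closest to
\[
\hat v_B=x^\top Ax-\nu\tr(AD_{n-1}).
\]

\begin{lem}\label{l_block}
For a block $B=(s,s+\tau_0]$,
\[
\widehat Y_B=\frac1{\tau_0}\int_BY_u\ud u+e_B+O(\theta^2),\qquad e_B=O(\theta).
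\]
Given $\cF_s$, the variable $e_B$ is a centered quadratic form in the Gaussian noise of the block, and
\[
\EE[e_B^2|\cF_s]\le\frac{(1+o(1))\,\theta^2}{\kappa\,j(y_0)}\,\chi(Y_s),\qquad\chi(y)=\max\Big(1,\frac{v(y)}{v(y_0)}\Big)^2\frac{v'(y_0)^2}{v'(y)^2}.
\]
\end{lem}

\begin{proof}
By \eqref{trace}, the operator norm of $A$ and $\tr[A^2(1+\nu D_{n-1})^2]$ are $O(\theta^2)$, and $\tr[A(1+\nu D_{n-1})]=O(1)$. Write $x=x^{\mathrm m}+x^{\mathrm n}+x^{\mathrm d}$ for its martingale, noise and drift parts. Let $x^0$ be $x^{\mathrm m}$ with the volatility frozen at $\sigma(Y_s)$. Let $\bar v_i$ be the average of $v(Y)$ over the interval of the $i$-th entry, and put
\[
Q_B=(x^0+x^{\mathrm n})^\top A(x^0+x^{\mathrm n})-v(Y_s)-\nu\tr(AD_{n-1}).
\]
We claim that
\begin{equation}\label{vB}
\hat v_B=\sum_iA_{ii}\bar v_i+Q_B+O(\theta^2).
\end{equation}
Since $|x^{\mathrm d}|^2\le C\tau$, the Cauchy--Schwarz inequality for the form $A$ bounds the drift terms by $O(\theta\sqrt\tau)$, which is $O(\theta^2)$. The sequences $x_i^{\mathrm m}-x_i^0$ and $(x_i^{\mathrm m})^2-\bar v_i-(x_i^0)^2+v(Y_s)$ are martingale differences of size $O(\theta)$. Apply Burkholder's inequality once to the diagonal terms and twice to the off-diagonal ones. This bounds their contribution by $O(\theta(\tr A^2)^{1/2})=O(\theta^2)$. Conditioning on the noise bounds $(x^{\mathrm m}-x^0)^\top Ax^{\mathrm n}$ by $O(\theta(\nu\tr A^2D_{n-1})^{1/2})=O(\theta^2)$. This proves \eqref{vB}.

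Let $a_l$ be the eigenvalues of $A$. Its eigenvectors are discrete sines, so $nA_{ii}=1-\sum_la_l\cos(2\pi il/n)$. This also holds for the omitted first interval if we set $A_{00}=0$. Parseval's identity gives $\sum_i|A_{ii}-1/n|\le(\tr A^2)^{1/2}=O(\theta)$. Hence
\[
\hat v_B-v(Y_s)=\frac{v'(Y_s)}{\tau_0}\int_B(Y_u-Y_s)\ud u+Q_B+O(\theta^2).
\]
The conditional variance of $Q_B$ is $2\tr[A^2(v(Y_s)+\nu D_{n-1})^2]$. By \eqref{trace}, $e_B=Q_B/v'(Y_s)$ has the stated properties, because $1/v'(Y_s)$ has all moments.

Let $c_0>0$ be a small constant. Outside an event whose probability is smaller than every power of $\theta$, we have $|Y_s|\le1/\theta-1$ and $|\hat v_B-v(Y_s)|\le c_0v'(Y_s)$. There we apply Taylor's formula to $v^{-1}$, using $|v''|\le Cv'$. On the exceptional event we use $|\widehat Y_B|\le1/\theta$.
\end{proof}

\begin{lem}\label{l_filter}
Let $t$ be a sampling date and $\widehat Y=\EE[Y_t|\cO_t]$.
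\begin{enumerate}
\item[(i)] $Y_t-\widehat Y=O(\theta)$, and $\EE(Y_t-\widehat Y)^2\le\avg\cP+o(\theta^2)$.
\item[(ii)] For every $\iota>0$ there are $L,K$ such that, for small $r_*$,
\[
\EE\big[w\min\big((Y_t-u)^2,K\theta^2\big)\big]\ge\EE[w\,\cP(Y_t)]-\iota\theta^2
\]
for all $\cF_{t-L\tau}$-measurable $w\in[0,1]$ and all $\cF_{t-L\tau}\vee\cO_t$-measurable $u$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of (i)]
Let $B_1,B_2,\dots$ be consecutive blocks counted backward from $t$. The first claim follows from $\|Y_t-\widehat Y\|_p\le2\|Y_t-\widehat Y_{B_1}\|_p$.

Fix $y_0$ and $\phi\in C^1_c(0,\infty)$. Fix also a compactly supported step function $h$ with step $\kappa$, values $h_l$ and integral one. Consider the estimator
\[
Y^\sharp=\sum_l\kappa h_l\widehat Y_{B_l}+\frac{\rho\,\theta}{\sigma(y_0)\sqrt\tau}\sum_i\phi\Big(\frac{t-ir}\tau\Big)R_i .
\]
The noise in the second sum has variance at most $Cr^2\nu/\tau=o(\tau)$, by summation by parts. Its drift is $O(\tau)$. The rescaled kernel $\tau^{1/2-H}\cK(\tau\,\cdot)$ has transform $z^{1/2-H}/(z+a\tau)$. This converges to $z^{-1/2-H}$ and is dominated by it in modulus, while $|1-\hat h(z)|\le C\min(1,|z|)$. Let $s=t-L\tau$, with $L$ beyond the supports of $h$ and $\phi$. Plancherel's theorem and Lemma \ref{l_block} give
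\[
\frac{Y_t-Y^\sharp}\theta=\int_{-\infty}^tk_h\Big(\frac{t-u}\tau\Big)\frac{\ud W_u^Y}{\sqrt\tau}-\rho\frac{\sigma(Y_s)}{\sigma(y_0)}\int_s^t\phi\Big(\frac{t-u}\tau\Big)\frac{\ud W_u}{\sqrt\tau}-\sum_l\kappa h_l\frac{e_{B_l}}\theta+o(1).
\]
Given $\cF_s$, the $e_{B_l}$ are orthogonal to each other. They are also orthogonal to the Wiener integrals, since centered Gaussian vectors have no third moments. The part of the first integral before $s$ is small for large $L$. Therefore, for every interval $E$,
\[
\limsup\,\theta^{-2}\,\EE\big[1_E(Y_t)(Y_t-Y^\sharp)^2\big]\le\avg{1_E\,\mathfrak c},
\]
where
\[
\mathfrak c(y)=\rho'^2\|k_h\|_{L^2}^2+\rho^2\Big\|k_h-\frac{\sigma(y)}{\sigma(y_0)}\phi\Big\|_{L^2}^2+\chi(y)\frac{\|h\|_{L^2}^2}{j(y_0)} .
\]
By Lemma \ref{l_WH}, we can choose $h$, and then $\phi$ close to $k_h$, so that $\mathfrak c\le\mathfrak p+\iota$ near $y_0$.

Partition a large compact interval into finitely many intervals on each of which such a choice works. Use the estimator of the interval that contains a fixed consistent estimator of $Y_t$, such as $\widehat Y_{B_1}$. Outside the compact interval, use that fixed estimator. The wrong interval is selected with vanishing probability, and all the errors are $O(\theta)$. Letting $\iota\to0$ and enlarging the compact interval proves (i).
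\end{proof}

\begin{proof}[Proof of (ii)]
Fix $L,K$ and an integer $M$, and put $\kappa=L/M$. Cut $(s,t]$, where $s=t-M\tau_0\ge t-L\tau$, into blocks $(s_{l-1},s_l]$, $1\le l\le M$. We allow $w$ and $u$ to depend on $\cF_s$. Let $\Theta_l$ and $\Xi_l$ be the increments of $W^Y$ and $W$ over block $l$, divided by $\sqrt{\tau_0}$. For $1\le l\le M+1$, put
\[
\bar Y_l=\EE[Y_{s_{l-1}}|\cF_s]+\theta\sum_{l'<l}\mathsf k_{ll'}\Theta_{l'},\qquad\mathsf k_{ll'}=\kappa^{-1/2}\int_{(l-l'-1)\kappa}^{(l-l')\kappa}K_0 .
\]
By scaling, the $L^2(\RR_+)$ distance from $K_0$ to its averages on the grid of step $\kappa$ is $C\kappa^H$. Hence
\begin{equation}\label{Ybar}
\|Y_x-\bar Y_l\|_2\le C\theta\kappa^H+o(\theta)
\end{equation}
for $x$ in block $l$, and also for $x=t$ and $l=M+1$.

\emph{Step 1: replacing the factor by $\bar Y$.} Define new returns with no drift, with volatility $\sigma(\bar Y_l)$ on block $l$, and with the same noise. Divide both the old and the new returns by $\sqrt r$. Given $\cF_s$ and $W^Y$, both vectors are Gaussian. Their covariances $\Sigma,\bar\Sigma$ differ by a diagonal matrix. Both are bounded below by a multiple of $\Omega^{-1}$, where $\Omega=(1+\nu D'_{Mn})^{-1}$.

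Let $z$ be the difference of the means. Pinsker's inequality and the formula for Gaussian relative entropy bound the squared total variation distance by
\[
C\,\big\|\Omega^{1/2}(\Sigma-\bar\Sigma)\Omega^{1/2}\big\|_{HS}^2+Cz^\top\Omega z\le C\tr[\Omega(\Sigma-\bar\Sigma)^2]+Cz^\top\Omega z .
\]
The vector $z$ is a drift of squared length $O(\tau)$ plus a sequence of martingale differences. By \eqref{Ybar}, these differences and the entries of $\Sigma-\bar\Sigma$ have second moments at most $C\theta^2\kappa^{2H}+o(\theta^2)$. By \eqref{trace} and a rank-one perturbation, $\tr\Omega\le1+CL\theta^{-2}$. So the expected total variation distance is at most $C\sqrt L\,\kappa^H+o(1)$.

The loss $\ell(x)=\min(x^2,K)$ is bounded and Lipschitz. Thus replacing the returns by the new ones, and $Y_t$ by $\bar Y_{M+1}$, changes $\EE[w\,\ell((Y_t-u)/\theta)]$ by at most $C_{L,K}\kappa^H+o(1)$.

\emph{Step 2: the simplified experiment.} Condition on $\cF_s$, and put $y=Y_s$ and $\vartheta_l=(\bar Y_l-y)/\theta$. Then $\vartheta=\vartheta^0+\mathsf k\Theta$, where $\vartheta^0$ is $\cF_s$-measurable and $O(1)$. By tightness, it suffices to argue along convergent sequences of values of $(y,\vartheta^0)$.

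Reveal also the $\zeta$'s at the ends of the blocks, which can only lower the minimal risk. The data of block $l$ are then $\sigma(\bar Y_l)\Xi_l$ and a noisy Brownian bridge with covariance $r(v(\bar Y_l)D_{n-1}^{-1}+\nu)$. The bridges of $W$ are independent of $(\Theta,\Xi)$. After a fixed linear transformation, the bridge data become variables
\[
U_{li}\sim\mathcal N\big(0,v(\bar Y_l)+\nu d_i\big),\qquad1\le i<n,
\]
which are independent given $(\Theta,\Xi)$.

Let $\PP_0$ be the joint law of $\Theta$ and the data when $\bar Y_l$ is replaced by $y$ in the data. Put $\varsigma_i=v(y)+\nu d_i$ and
\[
\mathsf S_l=\theta v'(y)\sum_i\frac{U_{li}^2/\varsigma_i-1}{2\varsigma_i}.
\]
Under $\PP_0$, the vector $\mathsf S$ is independent of $(\Theta,\Xi)$. By \eqref{trace} and Lyapunov's theorem, it converges in law to $\mathcal N(0,\kappa j(y)\,\mathrm{Id})$. The likelihood ratio of the $M$ variables $\sigma(\bar Y_l)\Xi_l$ given $\Theta$ tends to one, since $\rho'>0$. A second-order expansion of the Gaussian likelihood of the $U_{li}$ shows that the full likelihood ratio $\mathsf L$ satisfies $\mathsf L-\mathsf L'\to0$ in $\PP_0$-probability, where
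\[
\mathsf L'=\exp\sum_{l\le M}\Big(\vartheta_l\mathsf S_l-\frac12\kappa j(y)\vartheta_l^2\Big).
\]

Under $\PP_0$, the law of $\Theta$ given the data is $\mathcal N(\rho\Xi,\rho'^2\mathrm{Id})$. After weighting by $\mathsf L'$ it is still Gaussian, and $\vartheta_{M+1}$ has variance
\[
\mathfrak p_{L,M}(y)=\mathsf c^\top\big(\rho'^{-2}+\kappa j(y)\,\mathsf k_0^\top\mathsf k_0\big)^{-1}\mathsf c .
\]
Here $\mathsf k_0$ consists of the first $M$ rows of $\mathsf k$, and $\mathsf c^\top$ is its last row. Let $\bar\ell(y)$ be the mean of $\ell$ under $\mathcal N(0,\mathfrak p_{L,M}(y))$. Shifting a centered normal law cannot decrease the mean of $\ell$. Also, $\mathsf L'$ is bounded on $\{|\mathsf S|\le x\}$. So every estimator $u'$ of $\vartheta_{M+1}$ satisfies
\[
\EE_0[\mathsf L\,\ell(\vartheta_{M+1}-u')]\ge\EE_0[\mathsf L'1_{|\mathsf S|\le x}\,\ell(\vartheta_{M+1}-u')]-o(1)\ge\bar\ell(y)\,\EE_0[\mathsf L'1_{|\mathsf S|\le x}]-o(1).
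\]
The last expectation converges, and its limit tends to one as $x\to\infty$. Together with Step 1, this gives
\[
\EE[w\,\ell((Y_t-u)/\theta)]\ge\EE[w\,\bar\ell(Y_s)]-C_{L,K}\kappa^H-o(1).
\]

\emph{Step 3: removing the discretization.} Identify $\RR^M$ isometrically with the step functions on $[0,L]$. As $M\to\infty$, the vector $\mathsf c$ tends to $K_0(L-\cdot)$ in $L^2$. The matrix $\sqrt\kappa\,\mathsf k_0$ tends in Hilbert--Schmidt norm to the operator $\mathbf K$ of convolution with $K_0$. Completing the square gives
\[
\big(\mathsf c,(\rho'^{-2}+j\mathbf K^*\mathbf K)^{-1}\mathsf c\big)=\min_x\big\{\rho'^2\|\mathsf c-\mathbf K^*x\|^2+\|x\|^2/j\big\}.
\]
After reversing time, we find
\[
\mathfrak p_{L,M}(y)\to\min_h\big\{\rho'^2\|k_h\|^2_{L^2[0,L]}+\|h\|^2_{L^2[0,L]}/j(y)\big\}.
\]
This increases to $\mathfrak p(y)$ as $L\to\infty$, by weak compactness of the minimizers and lower semicontinuity. We can therefore choose $L$ and $K$, and then $M$, so that $\avg{|\mathfrak p-\bar\ell|}+C_{L,K}\kappa^H<\iota/2$. Since $\theta^{-2}\cP(Y_t)-\mathfrak p(Y_s)=o(1)$, part (ii) follows.
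\end{proof}

It remains to show that the hedging demand is known more accurately than the factor. The reason is that it depends on the past in a Lipschitz way through a Markov process which is smoother than $Y$.

\begin{lem}\label{l_hedge}
Let $\pi^0=\pi^*$. At each sampling date in the investment period there is a bounded variable $\hat\xi$, measurable with respect to the quotes up to that date, such that $\xi-\hat\xi=o(\theta)$ uniformly over the dates.
\end{lem}

\begin{proof}
Let $\Upsilon_t=\int_{-\infty}^te^{-a(t-u)}\ud W^Y_u$ be the ordinary Ornstein--Uhlenbeck process driven by $W^Y$. Using $\cK'+a\cK=K_0'$ and comparing Wiener kernels, we obtain
\begin{equation}\label{curve}
F_t(t+s)=\cK(s)\Upsilon_t+\int_0^\infty K_0'(s+u)\Upsilon_{t-u}\ud u .
\end{equation}
The total mass of the weights is $|\cK(s)|+K_0(s)\le Cs^{H-1/2}$.

We estimate $\Upsilon$ by a damped fractional integral. For $x>0$, let $\ell_x(u)=e^{-xu}u^{-1/2-H}/\Gamma(\frac12-H)$. Its transform is $(z+x)^{H-1/2}$ and its mass is $x^{H-1/2}$. The process $\int_0^\infty\ell_x(u)Y_{t-u}\ud u$ has transfer function $(z/(z+x))^{1/2-H}/(z+a)$. By Plancherel's theorem, it differs from $\Upsilon_t$ by $O(\sqrt x)$.

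Partition the line into blocks, with $\kappa=1$ and $y_0=0$. Let $\widetilde Y_t=\widehat Y_B$, where $B$ is the last block completed by time $t$. Then
\[
\widehat\Upsilon_t=\int_0^\infty\ell_x(u)\widetilde Y_{t-u}\ud u
\]
is $\cO_t$-measurable. Number the blocks backward from the one containing $t$, and let $w_l$ be the mass that $\ell_x(t-\cdot)$ gives to block $l$. Then $w_l\le C\tau^{1/2-H}(1+l)^{-1/2-H}$, so $(\sum w_l^2)^{1/2}\le C\tau^{1/2-H}$. By Lemma \ref{l_block},
\[
\int_0^\infty\ell_x(u)(\widetilde Y-Y)_{t-u}\ud u=\sum_lw_le_{B_{l+1}}+\sum_lw_lz_l+O(\theta^2x^{H-1/2}),
\]
where $z_l$ is an average of increments of $Y$ between blocks $l$ and $l+1$.

By Burkholder's inequality, the first sum is $O(\theta\tau^{1/2-H})=O(\sqrt\tau)$. For the second, \eqref{kernel} gives $|\cK'(u)|\le Cu^{H-3/2}$. Hence the part of the Wiener integral $z_l$ carried by block $l+i$ is $O(\theta(1+i)^{H-3/2})$. For fixed $i$, these parts are independent as $l$ varies. The bounds are summable in $i$, because $H<\frac12$. So the second sum is also $O(\sqrt\tau)$. Taking $x=\theta^{2/(1-H)}$, we get, uniformly in $t$,
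\[
\widehat\Upsilon_t-\Upsilon_t=O\big(\theta^{1/(1-H)}+\theta^{1/(2H)}\big)=o(\theta).
\]

Define $\widehat F_t$ by inserting $\widehat\Upsilon$ in \eqref{curve}, and return to the original time unit. Since $\eps\le1$,
\[
\|(\widehat F_t-F_t)(t+s)\|_p\le o(\theta)\,(s/\eps)^{H-1/2}\le o(\theta)\,s^{H-1/2}.
\]
The function $s^{H-1/2}$ belongs to $L^2[0,T]$. Lemma \ref{l_sens} and the Cauchy--Schwarz inequality show that $\hat\xi=\xi_t(\widehat F_t)$ has the required properties.
\end{proof}

\end{document}
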